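# Decay of Correlations for Chain Conditional Random Fields with Noisy Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We study chain conditional random fields with $k$ labels whose node scores carry independent continuous noise of level $\sigma$. For arbitrary potentials, hard constraints included, we prove that the expected dependence between labels at distance $n$ is $O(\sqrt{k/n}/\sigma)$. For $\sigma\le1$ and large $n$ the typical dependence is at most $\exp(-c\sigma\sqrt n/k^{3/2})$. If the transitions have strength at most $J$, the decay is exponential on the length scale $O(1+kJ^2/\sigma^2)$, compared with $e^{J/2}$ without noise. This scale is optimal when $\sigma\le1$, $J$ is large and $kJ^2/\sigma^2\le e^{J/8}$. For bounded kernels and transitions we deduce that damped block-Jacobi training of the regularized population objective converges locally, at a rate independent of the sequence length.

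## 1 Introduction

The Hessian of the likelihood of a Conditional Random Field (CRF) [Lafferty et al., 2001] contains the covariance of every pair of cliques, however far apart. To make second order training of kernel CRFs affordable, Altun et al. [2004] discard all covariances between different cliques. They do not estimate the discarded terms. We ask how large these terms are, or equivalently, how far a chain CRF carries information.

For worst-case inputs the answer is discouraging. If the transitions have strength $J$, the theorem of Birkhoff [1957] gives a correlation length of order $e^{J/2}$, and this is attained. With hard constraints there need be no decay at all. The bad examples, however, keep competing labelings in balance over long stretches, and the potentials of a CRF are computed from noisy observations. In the spirit of smoothed analysis [Spielman and Teng, 2004], we allow arbitrary potentials and assume that each node score has an independent continuous random component of level $\sigma$. We prove three statements.

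- With no condition on the potentials, the expected dependence at distance $n$ is at most $17\sqrt{k/n}/\sigma$ (Theorem 5).
- With transitions of strength $J$, the correlation length is $O(1+kJ^2/\sigma^2)$ (Theorem 6).
- For $\sigma\le1$ and $S\ge1$, again with no condition on the potentials, the dependence exceeds $e^{-S}$ with probability $O(k^{3/2}S/(\sigma\sqrt n))$ (Theorem 10).

The last statement is a Perron–Frobenius theorem without positivity or irreducibility: diagonal noise makes a long nonzero product of nonnegative matrices nearly rank one. Section 5 applies the results to training. Section 6 gives matching lower bounds for the first two statements in the parameter ranges specified there, and matches the third up to a factor $k$.

Birkhoff's bound underlies the standard forgetting estimates for hidden Markov filters [Atar and Zeitouni, 1997, Le Gland and Mevel, 2000]. Better rates are available when the observations are informative and generated by the model itself [Chigansky, 2006], which a discriminative model does not assume.

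The closest precedent is the Ising chain in an i.i.d. random field, which has two labels and constant couplings. There the length $J^2/\sigma^2$ is familiar from physics [Imry and Ma, 1975, Fisher et al., 2001], and the Lyapunov exponent has been studied in detail [Derrida and Hilhorst, 1983, Giacomin and Greenblatt, 2022]. That model reduces to a scalar recursion. The general results of Aizenman and Wehr [1990] and Dario et al. [2024] on disordered systems control spatial averages rather than the dependence of two labels. Atnip et al. [2023] obtain Lyapunov gaps when noise is added to all matrix entries. We know of no earlier bound that is polynomial in $k$ and $J$ for general transitions with noise on the node scores only.

## 2 Noisy Chains

### 2.1 Definition and Examples

A chain CRF on labels $y_1,\dots,y_T\in\{1,\dots,k\}$ is the conditional exponential family

$$p(y|x;\theta)\propto\exp\Big(\sum_C\langle\Phi_C(x,y_C),\theta\rangle\Big),\qquad(1)$$

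where $C$ runs over the nodes $\{t\}$ and the edges $\{t,t+1\}$. We call the node terms *scores*. A random input makes (1) a random distribution, and $\mathbf E$ and $\mathbf P$ refer to this randomness.

**Definition 1 (Noisy Chain)** *A $\sigma$-noisy chain is a random distribution*

$$p(y)\propto\prod_{t<T}A_t(y_t,y_{t+1})\prod_{t\le T}e^{\sigma\zeta_t(y_t)}.\qquad(2)$$

*The $A_t$ are fixed nonnegative $k\times k$ matrices that give some sequence positive weight. The $\zeta_t(a)$ are independent. Each has a density $\rho$ with $\sqrt\rho$ absolutely continuous and Fisher information $4\int((\sqrt\rho)')^2\le1$.*

*The transitions have strength at most $J$ if all $A_t$ are positive and*

$$A_t(a,b)A_t(a',b')\le e^JA_t(a,b')A_t(a',b)\quad\text{for all }a,a',b,b'.\qquad(3)$$

The standard normal density qualifies, as does $\cos^2(z/2)/\pi$ on $[-\pi,\pi]$. Deterministic scores are absorbed into the $A_t$, and (3) does not restrict them. Our bounds are uniform over (2), so they also hold for models that take this form after conditioning. We call these $\sigma$-noisy as well.

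As an example, suppose that the edge terms do not depend on $x$ and the scores are $\langle w_a,x_t\rangle$. Let $x$ be an arbitrary signal plus independent $\mathcal N(0,I)$ noise at each position. If $\|\sum_ac_aw_a\|_2\ge\sigma\|c\|_2$ whenever $\sum_ac_a=0$, the model is $\sigma$-noisy. Indeed, a common shift of all scores at one position does not change $p$, and modulo such shifts the Gaussian part of the scores has $\mathcal N(0,\sigma^2I)$ as an independent summand. Nonlinear kernels are treated in Remark 7.

### 2.2 Measures of Dependence

Write $d(P,Q)=\frac12\|P-Q\|_1$. For positions $s<t$ let

$$\pi_b=p(y_t=b),\qquad P_b=p(y_s=\cdot\,|\,y_t=b),\qquad\bar P=\sum_b\pi_bP_b,$$

omitting labels with $\pi_b=0$. We use the coefficients

$$\beta(s,t)=\sum_b\pi_b\,d(P_b,\bar P),\qquad\delta(s,t)=\max_{b,b'}d(P_b,P_{b'}).$$

The following facts are standard consequences of the Markov property. The number $\beta(s,t)$ is the total variation distance between the law of $(y_{\le s},y_{\ge t})$ and the product of its two marginals. We have $\beta\le\delta$, neither coefficient increases when the interval is enlarged, and

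$$\delta(r,t)\le\delta(r,s)\,\delta(s,t)\qquad(r<s<t).\qquad(4)$$

Also, $\delta(s,t)$ depends only on the noise at positions before $t$.

Throughout, $c$ and $C$ denote positive absolute constants, except where $C$ indexes cliques. We put

$$\gamma_n=\frac1\sigma\sqrt{\frac kn}.$$

Every upper bound for the pair $(s,t)$ uses only the randomness of $\zeta_{s+1},\dots,\zeta_t$. It holds with all other noise frozen.

## 3 Separation of Signs

Dependence between distant labels means that some signed vector, propagated along the chain, keeps comparable positive and negative parts. Write $w=w^+-w^-$. Call $w$ *$a$-balanced* if both parts are nonzero and

$$e^{-a}\le\|w^+\|_1/\|w^-\|_1\le e^a.$$

We show that balance is unlikely by coupling the noise to a slightly shifted copy. This way of proving anticoncentration is developed by Chatterjee [2019]. Here the shift follows the signs of the propagated vector.

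**Lemma 2 (Sign Separation)** *Fix $w_0\in\mathbb R^k$ and nonnegative $k\times k$ matrices $B_1,\dots,B_{n+1}$. Let $D_i=\mathrm{diag}(e^{\sigma\zeta_i})$ with $\zeta$ as in Definition 1, and set*

$$w=B_{n+1}D_nB_n\cdots D_1B_1w_0.$$

*Then $\mathbf P(w\text{ is }a\text{-balanced})\le a\gamma_n/2$ for every $a\ge0$.*

**Proof** Take $a'>a$ and $\epsilon=2a'/n$. Let $v_i=B_iw_{i-1}$ and $w_i=D_iv_i$. Define

$$\zeta_i'(b)=\begin{cases}\zeta_i(b)+h&\text{if }v_i(b)>0,\\ \zeta_i(b)-h&\text{otherwise,}\end{cases}\qquad h=\frac{\epsilon}{2\sigma}.$$

Let $w_i'$ and $w'$ be the vectors computed from $\zeta'$. We claim that, coordinatewise,

$$e^{i\epsilon/2}w_i'\ge e^{i\epsilon}w_i^+-w_i^-.\qquad(5)$$

This is an equality for $i=0$. Suppose that $u\ge\mu z^+-z^-=z+(\mu-1)z^+$ with $\mu\ge1$. A nonnegative matrix $B$ satisfies $Bz^+\ge(Bz)^+$, so

$$Bu\ge\mu(Bz)^+-(Bz)^-.\qquad(6)$$

Next, $e^{\epsilon/2}e^{\sigma\zeta_i'(b)}$ equals $e^\epsilon e^{\sigma\zeta_i(b)}$ where $v_i(b)>0$, and equals $e^{\sigma\zeta_i(b)}$ elsewhere. Together with (6) this proves (5) by induction. A last use of (6) gives

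$$e^{a'}(w')^+\ge e^{2a'}w^+,\qquad e^{a'}(w')^-\le w^-.$$

Let $F(r)$ be the set of noise values for which $\|w^+\|_1>e^r\|w^-\|_1$. We have shown that $\zeta\in F(-a')$ implies $\zeta'\in F(a')$. Moreover $F(a')\subset F(-a')$, and the difference of these sets contains the event of interest. Its probability is therefore at most

$$\mathbf P(\zeta'\in F(a'))-\mathbf P(\zeta\in F(a'))\le d(\mathrm{law}\,\zeta,\mathrm{law}\,\zeta').$$

The shift at step $i$ depends only on $\zeta_1,\dots,\zeta_{i-1}$. These can be recovered recursively from $\zeta_1',\dots,\zeta_{i-1}'$. Given its own past, $\zeta_i'$ thus has independent coordinates with the original densities shifted by $\pm h$.

The Fisher information bound gives $\|\sqrt\rho-\sqrt{\rho(\cdot\mp h)}\|_2^2\le h^2/4$. Each coordinate therefore has Hellinger affinity at least $1-h^2/8$. Integrating from step $n$ back to step $1$, the two joint laws have affinity $\alpha\ge1-knh^2/8$. Hence their distance is at most

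$$\sqrt{2(1-\alpha)}\le h\sqrt{kn}/2=a'\gamma_n/2.$$

Let $a'$ decrease to $a$. ∎

**Corollary 3 (Conditional Expectations)** *In a $\sigma$-noisy chain fix $s<t$ and $f\in\mathbb R^k$. The vector $w(b)=\pi_b\langle f,P_b\rangle$ is $a$-balanced with probability at most $a\gamma_{t-s}/2$.*

**Proof** Freeze the noise outside $s+1,\dots,t$. Take $w_0$ to be $f$ times the forward message at $s$. Propagate it by $A_s^\top,\dots,A_{t-1}^\top$, and let the last matrix be the diagonal matrix of the backward message at $t$. The vector in Lemma 2 is then a positive multiple of $w$. ∎

The function that best detects dependence is itself noise dependent, whereas Corollary 3 needs a fixed $f$. We therefore draw $f$ at random, using Cauchy projections as in Indyk [2006]. Let

$$f=Z-U\mathbf 1,\qquad(7)$$

where $Z$ has independent standard Cauchy coordinates and $U$ is uniform on $[-5,5]$. These are independent of each other and of the noise. For each fixed $u$, the variable $\langle Z,u\rangle$ is $\|u\|_1$ times a standard Cauchy variable. A standard Cauchy variable exceeds $1$ in absolute value with probability $1/2$, and exceeds $3$ with probability less than $0.21$.

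**Lemma 4 (Random Threshold)** *Let $P,Q$ be probability vectors with $d(P,Q)=\Delta>0$. With probability at least $\Delta/40$ over (7), the numbers $\langle f,P\rangle$ and $\langle f,Q\rangle$ have opposite signs, both have absolute value at least $\Delta/2$, and $\|f\|_\infty\le25k$.*

**Proof** The events

$$|\langle Z,P-Q\rangle|\ge2\Delta,\qquad|\langle Z,P\rangle|\le3,\qquad\|Z\|_\infty\le20k$$

hold together with probability at least $0.5-0.21-0.04=1/4$. It then suffices that $U$ lies between $\langle Z,P\rangle$ and $\langle Z,Q\rangle$, at a distance in $[\Delta/2,3\Delta/2]$ from the former. This is a subinterval of $[-5,5]$ of length $\Delta$. ∎

## 4 Decay of Correlations

### 4.1 Expected Dependence

**Theorem 5 (Arbitrary Potentials)** *Every $\sigma$-noisy chain satisfies*

$$\mathbf E\,\beta(s,t)\le\frac{17}\sigma\sqrt{\frac k{t-s}}\qquad(s<t).$$

**Proof** Fix the noise for the moment, and draw $f$ from (7). Put $u_b=P_b-\bar P$ and

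$$G=\sum_b\pi_b\|u_b\|_1\,\mathbf 1\{|\langle Z,u_b\rangle|\ge\|u_b\|_1\}\le2.$$

The coordinates of the vector $w$ in Corollary 3 sum to $m=\langle Z,\bar P\rangle-U$. Since $\langle f,u_b\rangle=\langle Z,u_b\rangle$, we have $\|w\|_1\ge G-|m|$.

If $|m|<G/3$, it follows that $\|w\|_1>2|m|$. As $\|w^\pm\|_1=(\|w\|_1\pm m)/2$, the vector $w$ is then $(\log3)$-balanced.

When $|\langle Z,\bar P\rangle|\le3$, the event $|m|<G/3$ has probability $G/15$ over $U$. Furthermore,

$$\mathbf E_Z\big[G\,\mathbf 1\{|\langle Z,\bar P\rangle|\le3\}\big]\ge\tfrac14\sum_b\pi_b\|u_b\|_1=\tfrac12\beta(s,t).$$

So $w$ is $(\log3)$-balanced with probability at least $\beta(s,t)/30$ over $f$. Average over the noise and apply Corollary 3 for each $f$. This gives $\mathbf E\beta(s,t)\le15\log3\cdot\gamma_{t-s}\le17\gamma_{t-s}$. ∎

With bounded transitions, a vector that is sufficiently out of balance loses one of its signs at the next step. This makes the decay exponential.

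**Theorem 6 (Correlation Length)** *Let a $\sigma$-noisy chain have transitions of strength at most $J$, and put $\ell=2+\lfloor1600\,kJ^2/\sigma^2\rfloor$. Then*

$$\mathbf E\,\beta(s,t)\le\mathbf E\,\delta(s,t)\le2^{-\lfloor(t-s)/\ell\rfloor}\qquad(s<t).\qquad(8)$$

**Proof** We first bound $\delta(s,t+1)$. Let $Q_b=p(y_s=\cdot\,|\,y_{t+1}=b)$ and $\pi_a'=p(y_t=a\,|\,y_{t+1}=1)$. The Markov property gives

$$Q_b=\sum_ar_b(a)\,\pi_a'P_a,\qquad r_b(a)\propto\frac{A_t(a,b)}{A_t(a,1)},\qquad\sum_ar_b(a)\pi_a'=1.\qquad(9)$$

By (3), the values of each $r_b$ are within a factor $e^J$ of one another.

Put $w(a)=\pi_a'\langle f,P_a\rangle$. If $\langle f,Q_b\rangle$ is positive for one $b$ and negative for another, then (9) shows that $w$ is $J$-balanced. By Lemma 4 this has probability at least $\delta(s,t+1)/40$ over $f$. Now apply Corollary 3 to the chain conditioned on $y_{t+1}=1$, which is again of the form (2). We obtain

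$$\mathbf E\,\delta(s,t+1)\le20J\gamma_{t-s}.$$

The right side is at most $1/2$ when $t+1-s=\ell$. This bound holds conditionally on the noise up to position $s$, which determines the coefficients of all earlier blocks. Dividing an interval into blocks of length $\ell$ and using (4) proves (8). ∎

The same holds with time reversed. In particular, the marginal of $y_t$ computed from the window $[t-L,t+L]$ alone has expected total variation error at most $2\cdot2^{-\lfloor L/\ell\rfloor}$. To see this, cut the chain on the right and then on the left. Each cut preserves the law of $y_t$ given the label at the cut.

**Remark 7 (General Kernels)** *Suppose that each position carries noise only with probability $q$, independently. Then (8) holds with $\ell$ replaced by $\lceil C\ell/q\rceil$.*

*Indeed, a block of this length has at least $2\ell+1$ noisy interior positions with probability at least $3/4$. Summing out the other positions preserves (2) and (3), so on this event the block has $\mathbf E\delta\le1/4$. Its overall expectation, given the past, is at most $1/2$, and (4) applies.*

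*This covers stationary CRFs with any node kernel on $(x_t,y_t)$, provided the inputs are i.i.d., the edge terms do not depend on $x$, and the law of the $k-1$ score differences dominates a positive multiple of Lebesgue measure on some ball. For small $\sigma$ and $q$, such a law dominates $q$ times a translate of the law of the differences of $\sigma\zeta_t$, where $\zeta_t$ has the cosine density above.*

### 4.2 Typical Dependence

The expectation in Theorem 5 is due to rare near ties, and we now show that the typical dependence is far smaller. Without (3) we must disregard very unlikely labels. Call a label *$S$-heavy* at a position if its marginal probability there is at least $e^{-S}$. Let $\delta_S(s,t)$ be the maximum of $d(P_b,P_{b'})$ over labels that are $S$-heavy at $t$, or zero if there are none.

**Lemma 8 (Heavy Labels)** *In a $\sigma$-noisy chain, for $S\ge0$,*

$$\mathbf P\big(\delta_S(s,t)>\tfrac12\big)\le40\,\big(S+\log(100k)\big)\,\gamma_{t-s}.$$

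**Proof** On this event, apply Lemma 4 to a maximizing pair. With probability at least $1/80$ over $f$, the vector in Corollary 3 has both $\|w^+\|_1$ and $\|w^-\|_1$ in $[e^{-S}/4,25k]$. It is then $(S+\log(100k))$-balanced. Corollary 3 completes the proof. ∎

The next lemma is deterministic. Its second part turns a modest overlap into a strong contraction.

**Lemma 9 (Composition)** *The following hold for every Markov chain with $k$ labels.*

*(a) For $t_0<\dots<t_M$,*

$$\beta(t_0,t_M)\le\prod_{i=1}^M\delta_S(t_{i-1},t_i)+2Mke^{-S}.$$

*(b) Let $r<s<t$, and write $\beta^b$ for the coefficient of the chain conditioned on $y_t=b$. If $\delta_S(s,t)\le1/2$ and $\beta^b(r,s)\le\eta$ for every possible $b$, then $\delta_S(r,t)\le4\eta$.*

**Proof** (a) Start two copies $Y,Y'$ of the chain independently at $t_M$. Run them backwards through $t_{M-1},\dots,t_0$, using a maximal coupling at each step. The pair $(Y'_{t_0},Y_{t_M})$ has the product law, so $\beta(t_0,t_M)$ is at most the probability that $Y_{t_0}\ne Y'_{t_0}$.

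The probability that either copy visits a label that is not $S$-heavy at one of $t_1,\dots,t_M$ is at most $2Mke^{-S}$. From two heavy labels at $t_i$, the copies fail to meet at $t_{i-1}$ with probability at most $\delta_S(t_{i-1},t_i)$. Once they meet they stay together.

(b) Let $K_a$ be the law of $y_r$ given $y_s=a$, and let $Q_b$ be its law given $y_t=b$. By the Markov property,

$$\beta^b(r,s)=\sum_aP_b(a)\,d(K_a,Q_b).$$

For heavy $b,b'$, the weights $o(a)=\min(P_b(a),P_{b'}(a))$ sum to at least $1/2$. Hence

$$\tfrac12d(Q_b,Q_{b'})\le\sum_ao(a)\big[d(K_a,Q_b)+d(K_a,Q_{b'})\big]\le2\eta.$$

This proves the claim. ∎

**Theorem 10 (Nearly Rank One)** *Let $\sigma\le1$. Every $\sigma$-noisy chain satisfies, for all $S\ge1$ and $s<t$,*

$$\mathbf P\big(\beta(s,t)>e^{-S}\big)\le C\,\frac{k^{3/2}S}{\sigma\sqrt{t-s}}.$$

**Proof** Put $n=t-s$, $m=512k^2$ and $K=C_0\sqrt m$, with $C_0$ a large absolute constant. We prove the bound $KS\gamma_n$ by induction on $\lceil S\rceil$, simultaneously for all chains and intervals. If $n\le8S^2$, then $S\gamma_n\ge1/3$ and there is nothing to prove. Assume $n>8S^2$.

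Both cases below use the following observation. Place $M$ consecutive blocks in $[s,t]$, with $M$ even, and set $S'=S+\log(4Mk)$. Suppose that each block has $\delta_{S'}\le\eta$ except with probability $q$, where $\eta^{M/2}\le e^{-S}/2$. By Markov's inequality, at least half of the blocks satisfy this bound except with probability $2q$. Lemma 9(a) then gives

$$\mathbf P\big(\beta(s,t)>e^{-S}\big)\le2q.\qquad(10)$$

No independence between blocks is needed.

*Case $S\le10m$.* Take $\eta=1/2$ and $M=2\lceil3S\rceil\le8S$. The blocks have length $\tau=\lfloor n/M\rfloor\ge n/(16S)$, so $\gamma_\tau\le4\sqrt S\gamma_n$. Lemma 8 gives

$$2q\le C(S+\log k)\sqrt S\,\gamma_n\le C'\sqrt m\,S\gamma_n.$$

This suffices if $C_0\ge C'$.

*Case $S>10m$.* Take $M=2m$ blocks. Each consists of two halves of length $\tau=\lfloor n/(4m)\rfloor$, so $\gamma_\tau\le\sqrt{8m}\,\gamma_n$. Let $S_1=2S/m$ and $\eta=4e^{-S_1}$. Then $1\le S_1\le S-1$, and

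$$\eta^m=4^me^{-2S}\le e^{-S}(4e^{-10})^m\le e^{-S}/2.$$

By Lemma 9(b), a block has $\delta_{S'}\le\eta$ unless one of two events occurs.

The first is that its second half has $\delta_{S'}>1/2$. Since $S'+\log(100k)\le2S$, Lemma 8 bounds the probability by $80S\gamma_\tau$.

The second is that its first half has $\beta^b>e^{-S_1}$ for some label $b$ at the end of the block. The set of possible $b$ is deterministic, and each conditioned chain has the form (2). The induction hypothesis therefore bounds the probability by $kKS_1\gamma_\tau$.

Thus

$$2q\le\Big(160\sqrt{8m}+4k\sqrt{8/m}\,K\Big)S\gamma_n=\Big(160\sqrt{8m}+\frac K2\Big)S\gamma_n.$$

For $C_0\ge320\sqrt8$ this is at most $KS\gamma_n$, and (10) closes the induction. ∎

To explain the name, consider the matrix $D_1A_1D_2\cdots A_{T-1}D_T$. After normalization it is the joint law of $(y_1,y_T)$. It then has largest singular value $s_1\ge1/k$ and lies within $2\beta(1,T)$, in entrywise $\ell_1$ norm, of a matrix of rank one. Hence

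$$s_2/s_1\le2k\,\beta(1,T).\qquad(11)$$

For $\sigma>1$ the theorem applies with $\sigma$ replaced by $1$.

**Corollary 11 (Typical Rate)** *Let a $\sigma$-noisy chain have $\sigma\le1$ and transitions of strength at most $J$, where $J\ge1$. With $\ell'=\lceil Ck^3J^2/\sigma^2\rceil$,*

$$\mathbf E\log\delta(s,t)\le-\frac J2\Big\lfloor\frac{t-s}{\ell'}\Big\rfloor.$$

**Proof** In (9) we have $r_b\le e^J$. Thus $d(Q_b,Q_1)\le e^J\beta'(s,t)$, where $\beta'$ refers to the chain conditioned on $y_{t+1}=1$. It follows that $\delta(s,t+1)\le2e^J\beta'(s,t)$. By Theorem 10 with $S=2J+1$, a block of length $\ell'$ has $\delta\le e^{-J}$ with probability at least $1/2$. Take logarithms in (4). ∎

By (11), the expected value of $\log(s_1/s_2)$ grows at a rate of at least $c\sigma^2/(k^3J)$ per position.

## 5 Block-Jacobi Optimization

We return to (1), with $\theta$ in a Hilbert space and $\|\Phi_C\|\le1$. The parameters may be tied across positions. For an arbitrary distribution of inputs and labels and for $0<\lambda\le1$, the regularized population objective is

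$$\mathcal L(\theta)=-\frac1T\,\mathbf E\log p(y|x;\theta)+\frac\lambda2\|\theta\|^2.$$

Its Hessian is $H+\lambda I$. The block-Jacobi method of Altun et al. [2004] replaces $H$ by $H_{\rm blk}$, where

$$H=\frac1T\,\mathbf E\,\mathrm{Cov}\Big[\sum_C\Phi_C\,\Big|\,x\Big],\qquad H_{\rm blk}=\frac1T\sum_C\mathbf E\,\mathrm{Cov}[\Phi_C\,|\,x].$$

The covariances are taken under the model. The *gap* between two cliques is the distance between their nearest positions.

**Proposition 12 (Discarded Covariances)** *If the model is $\sigma$-noisy at $\theta$, then*

$$\|H\|\le10+544\sqrt{kT}/\sigma.$$

*If (8) holds at $\theta$ with length $\ell$, then dropping all pairs of cliques with gap at least $j\ell$, for an integer $j\ge1$, changes $H$ by at most $32\ell2^{-j}$ in operator norm. Moreover,*

$$H+\lambda I\preceq\kappa\,(H_{\rm blk}+\lambda I),\qquad\kappa=5\ell\lceil\log_2(8/\lambda)\rceil.\qquad(12)$$

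**Proof** Let $\|u\|=1$ and $f_C=\langle\Phi_C,u\rangle\in[-1,1]$. If $C$ ends at $s$ and $C'$ starts at $t>s$, then $|\mathrm{Cov}[f_C,f_{C'}|x]|\le2\beta(s,t)$. There are at most $8T$ ordered pairs with a given gap $n\ge1$. Their contribution to $\langle u,Hu\rangle$ is at most $16\max_s\mathbf E\beta(s,s+n)$ in absolute value. Intersecting pairs contribute at most $10$. Summing the bounds from Theorem 5 and from (8) proves the first two claims.

Each clique has gap less than $j\ell$ from at most $4j\ell+1\le5j\ell$ cliques. Bounding a covariance by the mean of the two variances gives

$$H\preceq5j\ell\,H_{\rm blk}+32\ell2^{-j}I.$$

For $j=\lceil\log_2(8/\lambda)\rceil$ the last term is at most $4\ell\lambda I$, which proves (12). ∎

**Corollary 13 (Local Convergence)** *Suppose that (8) holds at the minimizer $\theta^*$ of $\mathcal L$, as it does under the assumptions of Theorem 6 or Remark 7. Then the iteration*

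$$\theta\leftarrow\theta-\kappa^{-1}\big(H_{\rm blk}(\theta)+\lambda I\big)^{-1}\nabla\mathcal L(\theta)$$

*converges from a neighborhood of $\theta^*$, with asymptotic factor at most $1-\lambda/(3\kappa)$.*

**Proof** The iteration map is smooth, since the features are bounded. Its derivative at $\theta^*$ is

$$I-\kappa^{-1}(H_{\rm blk}+\lambda I)^{-1}(H+\lambda I).$$

This operator is self-adjoint in the scalar product defined by $H_{\rm blk}+\lambda I$. By (12) and $H_{\rm blk}\preceq2I$, its spectrum lies in $[0,1-\lambda/(3\kappa)]$. The map is therefore a local contraction in the corresponding norm. ∎

The factor does not depend on $T$, although the neighborhood may.

## 6 Lower Bounds

One family of stationary chains serves for all our lower bounds. Let $k$ be even and $\sigma\le1$. Split the labels into two groups of equal size. Give weight $1$ to transitions within a group and weight $\epsilon$ to transitions between groups. The noise is i.i.d., with either the normal or the cosine density.

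For $\epsilon=e^{-J/2}$ the transitions have strength $J$. Without noise this chain has $\delta(s,t)=\tanh(J/4)^{t-s}$, which is Birkhoff's bound. With noise, averaging inside the groups produces the factor $k$ in the length

$$\xi=kJ^2/\sigma^2.$$

**Proposition 14 (Sharpness)**

*(a) For $\epsilon=0$, $T=n+1$ and $S\ge1$,*

$$\mathbf E\beta(1,T)\ge c\min(1,\gamma_n),\qquad\mathbf P\big(\beta(1,T)>e^{-S}\big)\ge c\min(1,S\gamma_n).$$

*Now let $\epsilon=e^{-J/2}$, with $J$ larger than an absolute constant and $\xi\le e^{J/8}$.*

*(b) For $n\le c\xi$ we have $\mathbf E\delta(1,n+1)>1/2$.*

*(c) For all $n$ we have $\mathbf E\log\delta(1,n+1)\ge-Cn\sigma^2/(kJ)$.*

*(d) With cosine noise and a suitable $T$, the chain is a CRF with $\|\Phi_C\|\le1$ for which the matrix inequality in (12) requires $\kappa\ge c\xi/\log J$ whenever $\lambda\le1/J$.*

**Proof** Given the sequence of groups, the labels are independent. It therefore suffices to study the binary chain of groups. Its score difference at position $t$ is $X_t=\log(V_t/V_t')$. Here $V_t,V_t'$ are independent averages of $k/2$ copies of $e^{\sigma\zeta}/\mathbf Ee^{\sigma\zeta}$. The $X_t$ are i.i.d. and symmetric.

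Expanding the fourth moment gives $\mathbf E(V_t-1)^4\le C\sigma^4/k^2$, and convexity gives $\mathbf EV_t^{-2}\le C$. By the Cauchy–Schwarz inequality,

$$v:=2(\mathbf E\cosh X_t-1)=2\,\mathbf E\frac{(V_t-1)^2}{V_t}\le\frac{C\sigma^2}k.$$

The power series of $\cosh$ shows that $\mathbf EX_t^2\le v$ and that $\mathbf Ee^{aX_t}\le e^{a^2v/2}$ for $|a|\le1$.

Let $W_t=X_1+\dots+X_t$. The variable $W_T$ is the difference of two i.i.d. variables of variance at most $Tv/2$. Each lies within $\sqrt{Tv}$ of its mean with probability at least $1/2$. Partition that range into intervals of length at most $a$, and use the Cauchy–Schwarz inequality to bound from below the probability that both fall in the same one. This gives

$$\mathbf P(|W_T|\le a)\ge\frac1{4(1+2\sqrt{Tv}/a)}.\qquad(13)$$

(a) The group never changes, so

$$\beta(1,T)=2e^{W_T}/(1+e^{W_T})^2\ge e^{-|W_T|}/2.$$

Apply (13) with $a=1$ and with $a=S/4$.

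(b) The forward log odds satisfy $r_1=X_1$ and $r_{t+1}=\varphi(r_t)+X_{t+1}$, where

$$\varphi(r)=\log\frac{e^r+\epsilon}{\epsilon e^r+1},\qquad\varphi'(r)=\frac{1-\epsilon^2}{(1+\epsilon e^r)(1+\epsilon e^{-r})}.$$

The backward transition matrix from $t+1$ to $t$ has determinant $\varphi'(r_t)$. Hence $\delta(1,n+1)=\prod_{t\le n}\varphi'(r_t)$. The function $\varphi$ preserves signs, and the formulas above give

$$0\le|r|-|\varphi(r)|\le\epsilon e^{|r|},\qquad-\log\varphi'(r)\le|r|-|\varphi(r)|+4\epsilon.\qquad(14)$$

If $n\le c\xi$, Kolmogorov's inequality shows that $\max_{t\le n}|W_t|\le J/8$ with probability at least $3/4$. On this event, induction using (14) gives $|r_t-W_t|\le te^{-J/4}$ and $|r_t|\le J/4$. Hence $\delta(1,n+1)\ge\exp(-5ne^{-J/4})\ge3/4$, and the expectation is at least $9/16$.

(c) Treating $|r|\le J/4$ and $|r|>J/4$ separately in (14) gives

$$-\log\varphi'(r)\le5e^{-J/4}+\frac4J\big(r^2-\varphi(r)^2\big).$$

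Since $\mathbf Er_{t+1}^2\le\mathbf E\varphi(r_t)^2+v$, telescoping gives $\sum_{t\le n}\mathbf E[r_t^2-\varphi(r_t)^2]\le nv$. The claim follows because $e^{-J/4}\le1/\xi$.

(d) Take $x_t=\zeta_t$, and let $f_t$ indicate that $y_t$ lies in the first group. Use node features $(x_t(y_t)/(2\pi),f_t/2,0)$, edge features $(0,0,\mathbf 1\{f_t=f_{t+1}\})$, and $\theta=(2\pi\sigma,0,J/2)$.

Let $T=\lfloor c\xi/\log J\rfloor$ with $c$ small. The exponential maximal inequality with $a=24\log J/J$ gives

$$\mathbf P\big(\max_t|W_t|>J/8\big)\le2J^{-2}.$$

Off this event, a group sequence with $j$ switches has at most $e^{-jJ/4}$ times the weight of the constant sequence with the same first entry. The model probability $\omega$ of any switch is then at most $(1+e^{-J/4})^T-1\le2e^{-J/8}$. Thus $\mathbf E\omega\le CJ^{-2}$.

Conditioning on the absence of switches gives

$$\mathrm{Var}[f_t|x]\ge\tfrac16\mathbf 1\{|W_T|\le1\}-\omega.$$

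By (13), $\mathbf E\mathrm{Var}[f_t|x]\ge c/J$. We also have $\mathrm{Cov}[f_s,f_t|x]\ge\mathrm{Var}[f_s|x]-\omega$. For $u=(0,2,0)$ it follows that

$$\langle u,Hu\rangle\ge\frac T2\langle u,H_{\rm blk}u\rangle,\qquad\langle u,H_{\rm blk}u\rangle\ge\frac cJ.$$

When $\lambda\le1/J$, these inequalities force $\kappa\ge cT$. ∎

## 7 Discussion

Score noise reduces the worst-case memory of a chain CRF from exponential to quadratic in the transition strength. In the range of Proposition 14, the length $kJ^2/\sigma^2$ is exact up to a constant. Up to logarithms in $J$ and $1/\lambda$, it is also the worst factor by which the block-Jacobi approximation underestimates the curvature.

The typical rate is less completely understood. In the same range its worst-case value lies between $c\sigma^2/(k^3J)$ and $C\sigma^2/(kJ)$. The dependence on $J$ and $\sigma$ is thus settled, and the dependence on $k$ is not. The loss comes from the union bound over end labels in Theorem 10.

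Our assumptions leave out purely discrete inputs. A higher order chain is covered only if the noise acts on its composite states. Corollary 13 is local and concerns the population objective, so a global guarantee for a finite sample would require bounds that are uniform in $\theta$. We make no claim for graphs with cycles.
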